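# The Cost of Width in AMSGrad Neural TD, and How Step-Size Spikes Remove It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence guarantees for neural temporal difference learning require wide networks, so the dependence of the iteration count on the width $m$ matters. We determine this dependence, up to logarithmic factors, for the NTD-AMSGrad algorithm of Fu and Wu. With two or more hidden layers, every monotone step-size schedule needs $\Omega(\sqrt m/\log m)$ iterations to reach a fixed accuracy, even on a realizable two-state problem. Warm-up and a bounded number of restarts do not help. The schedule $\alpha/\sqrt t$ attains the exponent $1/2$ when $\alpha$ is tuned. In contrast, the same algorithm with rare step-size spikes needs only polylogarithmically many iterations. All results concern the nonlinear ReLU network, and the upper bounds allow Markov sampling.

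**Keywords:** Temporal difference learning; AMSGrad; Wide neural networks; Step-size schedules; Lower bounds.

## 1. Introduction

Many reinforcement learning methods rest on estimating the long-run reward of a fixed policy. Temporal difference learning (TD) [1] does this along a single trajectory. In large problems it is combined with a neural network and an adaptive optimizer [2].

The theory of neural TD usually keeps a wide network near its initialization. Cai et al. [3] treated two-layer networks in this way. Xu and Gu [4] treated deep ReLU networks under Markov sampling, with an iteration count that depends only logarithmically on the width.

Adaptive variants are less well understood. Xiong et al. [5] analyzed linear TD with AMSGrad [6], and Sun et al. [7] analyzed deep TD with a scalar adaptive gain. Fu and Wu [8] combined coordinatewise AMSGrad with deep ReLU networks. They state a rate $O(1/\sqrt T)$ for sufficiently wide networks, but their bound contains sums over all coordinates whose growth with the width is not evaluated.

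We ask what width costs this algorithm, and whether its step size can be tuned to remove the cost. Our contributions, for a small fixed accuracy, are as follows.

- Every schedule with a bounded number of monotone pieces needs $\Omega(\sqrt m/\log m)$ iterations. In particular, the constant in a $1/\sqrt T$ rate for such schedules cannot be uniform in the width.
- The schedule $\alpha/\sqrt t$ of [8] needs only $\tilde O(\sqrt m)$ iterations, so the exponent is sharp.
- A random three-valued schedule, independent of the data and shared by all layers, needs only $\operatorname{polylog}(m)$ iterations.

It is known that different layers prefer differently scaled Adam step sizes [9], and large global steps have been studied over a fixed number of iterations [10]. These scaling facts do not imply our lower bound, because a schedule could train the slow layers first and then decay to repair the fast ones. We show that this strategy fails, whereas repeated alternation succeeds. Occasional long steps are known to accelerate gradient descent on quadratics [11, 12], and the two-cluster spectrum in [11] is the closest analogue of our setting. Here a spike is harmless because the projection caps its effect on the fast layers.

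Section 2 fixes notation, and Section 3 gives the algorithm and assumptions. Section 4 states and proves the results. Section 5 concludes.

## 2. Preliminaries

Under a fixed policy $\pi$, the state-action pairs $x_1,x_2,\dots$ form a Markov chain on $n$ points with transition matrix $P$. The reward $r_t$ may be random, and the law of $(r_t,x_{t+1})$ given the past depends only on $x_t$. For $\gamma\in(0,1)$, the action-value function $Q_\pi$ is the fixed point of
$$\mathcal TQ(x)=\mathbb E[r_t+\gamma Q(x_{t+1})\mid x_t=x].$$

Given features $\phi(x)\in\mathbb R^d$, the network is
$$f(\theta;x)=\sqrt m\,W_L\sigma(W_{L-1}\cdots\sigma(W_1\phi(x))\cdots),$$
where $\sigma$ is the ReLU. We call $W_1\in\mathbb R^{m\times d}$ and $W_L\in\mathbb R^{1\times m}$ the *outer* layers, and the remaining $m\times m$ matrices the *inner* layers. The entries of the initialization $\theta_0$ are independent $\mathcal N(0,1/m)$ variables.

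Define the forward and backward signals by
$$y^0=\phi(x),\quad z^l=W_ly^{l-1},\quad y^l=\sigma(z^l),\quad D_l=\operatorname{diag}(\mathbf 1[z^l>0]),$$
$$b^{L-1}=W_L^\top,\qquad b^l=W_{l+1}^\top D_{l+1}b^{l+1}.$$
The gradient $\psi=m^{-1/2}\nabla_\theta f$ has blocks
$$\psi^l=D_lb^l(y^{l-1})^\top\quad(l<L),\qquad \psi^L=y^{L-1}.\tag{1}$$
A bar marks a quantity evaluated at $\theta_0$. Unmarked norms are Euclidean or Frobenius, and $v_B$ is the restriction of $v$ to a set $B$ of coordinates.

## 3. Problem Setup, Algorithm Design, and Assumptions

**Assumption 1.** We have $\|\phi(x)\|=1$ and $|r_t|\le r_{\max}$.

**Assumption 2.** The chain is irreducible, with stationary law $\mu$. Its fundamental matrix $Z=(I-P+\mathbf 1\mu^\top)^{-1}$ satisfies $\|Z\|_{\infty\to\infty}\le\tau$.

The number $\tau$ plays the role of the mixing time. We use the constraint set of [4], whose radius and estimates are adopted in [8]:
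$$\Theta=\{\theta:\ \|W_l-\bar W_l\|\le R/\sqrt m\ \text{ for all }l\}.$$

**Algorithm 1** NTD-AMSGrad [8]

**Input:** $\beta_1,\beta_2\in[0,1)$ and steps $\alpha_t>0$, independent of the data. Set $\theta_1=\theta_0$ and $M_0=v_0=h_0=0$. For $t=1,2,\dots$:

1. $\Delta_t=f(\theta_t;x_t)-r_t-\gamma f(\theta_t;x_{t+1})$ and $g_t=\Delta_t\nabla_\theta f(\theta_t;x_t)$.
2. $M_t=\beta_1M_{t-1}+(1-\beta_1)g_t$.
3. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t$ and $h_t=\max(h_{t-1},\sqrt{v_t})$.
4. $\theta_{t+1}=\arg\min_{\theta\in\Theta}\big\{\alpha_t\langle M_t,\theta\rangle+\frac12\sum_ih_{t,i}(\theta_i-\theta_{t,i})^2\big\}$.

Line 4 is the $h_t$-weighted projection of $\theta_t-\alpha_tM_t/h_t$. A coordinate with $h_{t,i}=0$ stays at its initial value, and $0/0=0$.

Put $u=\sqrt m(\theta-\theta_0)$, so that $\Theta$ is a product of balls $\|u^l\|\le R$. The linearized network and its function class are
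$$\hat f_u(x)=f(\theta_0;x)+\langle\bar\psi(x),u\rangle,\qquad \mathcal F=\{\hat f_u:\theta\in\Theta\}.$$

**Definition 1** [3]. A feasible $u^*$ is an approximate stationary point if $\hat f^*=\hat f_{u^*}$ satisfies
$$\langle\hat f^*-\mathcal T\hat f^*,\ \hat f-\hat f^*\rangle_\mu\ge0\quad\text{for all }\hat f\in\mathcal F.$$

Thus $\hat f^*$ is the fixed point of the contraction $\Pi_{\mathcal F}\mathcal T$, and it equals $Q_\pi$ whenever $Q_\pi\in\mathcal F$. We study the error
$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|f(\theta_t)-\hat f^*\|_\mu^2.$$
All expectations are conditional on $\theta_0$. The history $\mathcal H_t$ consists of $x_1,\dots,x_t$ and the rewards and steps before time $t$.

Positive constants $c,C$ depend only on $L,d,R,\gamma,\beta_1,\beta_2,r_{\max},\tau$. The symbols $\lesssim$ and $\tilde O$ also hide a fixed power of $\ell=\log(mn)$. Throughout, $m\ge C$ and $\log n\le\sqrt m$.

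From now on we divide $g_t,M_t,h_t$ by $\sqrt m$. In the variable $u$, line 4 then has the same form with step $\eta_t=\sqrt m\,\alpha_t$, and it separates over layers. When one layer is fixed, we drop its index and write $p$ for its number of coordinates. With $K=(1-\beta_2)^{-1/2}$, lines 2 and 3 give
$$\max(|M_{t,i}|,h_{t,i})\le\max_{s\le t}|g_{s,i}|\le Kh_{t,i}.\tag{2}$$
There is a multiplier $\Lambda_t\ge0$, which vanishes unless $\|u_{t+1}\|=R$, such that
$$h_t\odot(u_{t+1}-u_t)+\eta_tM_t+\Lambda_tu_{t+1}=0.\tag{3}$$
Hence the projection multiplies coordinate $i$ of $\tilde u=u_t-\eta_tM_t/h_t$ by $h_{t,i}/(h_{t,i}+\Lambda_t)$. It follows that
$$|u_{t+1,i}|\le|u_{t,i}|+K\eta_t,\qquad \|u_{t+1}-u_t\|\le C(\eta_t\sqrt p)^{1/2}.\tag{4}$$
For the second bound, note that $\|\tilde u-u_t\|\le a:=K\eta_t\sqrt p$. If $\Lambda_t>0$, coordinatewise shrinkage gives $\|\tilde u-u_{t+1}\|^2\le\|\tilde u\|^2-R^2\le2Ra+a^2$. The displacement is also at most $2R$, and (4) follows.

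Finally, let $I$ be a time interval with $A=\sum_{t\in I}\eta_t$, and let $N\ge1$ be an integer. By (4), we can cut $I$ into at most $N$ consecutive groups such that
$$|u_{t,i}|\le|u_{t',i}|+KA/N,\tag{5}$$
where $t'$ is the first time in the group containing $t$.

## 4. Convergence Analysis

We state three lemmas, then the main theorems, and then give the proofs.

**Lemma 1.** With probability at least $1-1/m$, the following hold.

(a) For all $\theta\in\Theta$, all $x$ and $1\le l<L$,
$$\|\psi\|\le C,\quad |f|\le C\sqrt\ell,\quad \|z^l-\bar z^l\|\le \frac C{\sqrt m},\quad \|y^l\|_\infty+\|b^{L-1}\|_\infty\le C\sqrt{\ell/m}.$$

(b) For all $\theta\in\Theta$ and all $x$, we have $\|\psi-\bar\psi\|+|f-\hat f_u|\lesssim m^{-1/6}$.

(c) For every run of length $T$, each layer has a set $B$ of coordinates such that, for $t\le T$,
$$|B|\lesssim pTm^{-2/3},\qquad \|M_{t,B}\|\lesssim\sqrt T\,m^{-1/3},\qquad h_{t,i}\lesssim p^{-1/2}\ \ (i\notin B).$$
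In an inner layer, $h_{t,i}\lesssim m^{-5/6}$ for every $i$.

The next two lemmas hold on this event. There we also have $\|M_t\|\lesssim1$.

**Lemma 2.** Fix a layer, a coordinate set $B$ and an interval $I$ with $A=\sum_{t\in I}\eta_t$. Suppose that, for $t\in I$, we have $h_{t,i}\le H$ outside $B$, and both $\|u_{t+1,B}\|$ and $\|M_{t,B}\|$ are at most $\rho$. Then
$$\sum_{t\in I}\eta_t\langle M_t,u_{t+1}-u^*\rangle\lesssim H\big(1+(pA^2)^{1/3}\big)+\rho A.$$

**Lemma 3.** Let $w_1\ge\dots\ge w_T\ge0$ be deterministic weights with sum one. Taking all layers together,
$$(1-\gamma)\sum_tw_t\,\mathbb E\|\hat f_{u_t}-\hat f^*\|_\mu^2\le\sum_tw_t\,\mathbb E\langle M_t,u_t-u^*\rangle+\tilde O\Big(w_1+m^{-1/6}+\sum_tw_t\,\mathbb E\|u_{t+1}-u_t\|\Big).$$

Call a schedule *$k$-monotone* if time can be cut into $k$ intervals on each of which it is monotone. Warm-up followed by decay has $k=2$.

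**Theorem 1.** Fix $L\ge3$, $d\ge2$, $R$, $\gamma$, $\beta_1$ and $\beta_2$. There are $c,r_{\max}>0$ with the following property. For every $k\ge1$ and $m\ge m_0(k)$, there is a two-state problem with independent transitions such that, with probability at least $c$ over $\theta_0$, we have $Q_\pi\in\mathcal F$ and every $k$-monotone schedule satisfies
$$\mathbb E\|f(\theta_T)-Q_\pi\|_\mu^2\ge\frac ck\qquad\text{for all }T\le\frac{c\sqrt m}{\log m}.$$
The schedule may depend on $m$, $T$, $\theta_0$ and the problem. If the rewards may also depend on $\theta_0$, the probability is at least $0.9$.

In the next two theorems, $0<\varepsilon\le1/2$ and $m\ge\varepsilon^{-210}$. The conclusions hold with probability at least $1-1/m$ over $\theta_0$, for each problem satisfying Assumptions 1 and 2.

**Theorem 2.** If $\alpha_t=\varepsilon^{-1/2}m^{-5/4}/\sqrt t$ and $T=\lceil\varepsilon^{-5}\sqrt m\rceil$, then $\mathcal E_T\lesssim\varepsilon$.

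**Theorem 3.** Draw the steps independently according to
$$\alpha_t=\begin{cases}\varepsilon^2m^{-1}&\text{with probability }\varepsilon^6\quad\text{(spike)},\\ m^{-5/4}&\text{with probability }\varepsilon^5\quad\text{(intermediate step)},\\ \varepsilon^2m^{-3/2}&\text{otherwise}\quad\text{(base step)}.\end{cases}$$
If $T=\lceil\varepsilon^{-11}\rceil$, then $\mathcal E_T\lesssim\varepsilon$.

**Proof of Lemma 1.** We use the method of [13], which counts changes in the activation pattern.

Standard Gaussian estimates and a union bound give $\|\bar W_l\|_{\rm op}\le C$, $c\le\|\bar y^l\|\le C$, $\|\bar z^l\|_\infty\le C\sqrt{\ell/m}$ and $|f(\theta_0;x)|\le C\sqrt\ell$. For $1\le l<j\le L$, put
$$G_{j,l}=\bar W_j\bar D_{j-1}\bar W_{j-1}\cdots\bar D_{l+1}\bar W_{l+1},$$
so that $\bar b^l=G_{L,l}^\top$. For fixed unit vectors $v,w$, condition on the layers below $j$. When their norms are bounded as above, $v^\top G_{j,l}w$ is a centered Gaussian with variance at most $C/m$. Take a union bound over supports and $1/4$-nets. For every $s$, all submatrices of $G_{j,l}$ with at most $s$ rows and $s$ columns then have operator norm at most
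$$\rho_s=C\sqrt{(s\log(em/s)+\ell)/m}.$$
Part (a) follows by induction over layers, since each weight matrix moves by at most $R/\sqrt m$.

Fix $\zeta\in[m^{-1/3},1]$. By a Chernoff bound, at most $C\zeta m$ entries of each $\bar z^l$ have modulus at most $\zeta/\sqrt m$. Suppose that $\|z^l-\bar z^l\|\le C\zeta^{3/2}$ in all layers. Then at most $C\zeta m$ other entries change sign, so $D_l-\bar D_l$ has at most $s=\lceil C\zeta m\rceil$ nonzero entries. Unrolling the backward recursion gives
$$b^l-\bar b^l=\sum_{j=l+1}^{L-1}G_{j,l}^\top(D_j-\bar D_j)b^j+O(m^{-1/2}),$$
with the remainder measured in Euclidean norm.

Write $\|v\|_{(s)}=\max_{|J|\le s}\|v_J\|$. Since $\|\bar b^l\|_{(s)}\le\rho_s$, downward induction on $l$ yields
$$\|b^l\|_{(s)}+\|b^l-\bar b^l\|\le C\rho_s,\qquad \|b^l-\bar b^l\|_{(s)}\le C(\rho_s^2+m^{-1/2}).\tag{6}$$
By (1), we obtain
$$\|\psi-\bar\psi\|\le C(\rho_s+\zeta^{3/2}).\tag{7}$$

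By (a), we may take $\zeta=m^{-1/3}$, and then $\rho_s\lesssim m^{-1/6}$. Integrating (7) along the segment from $\theta_0$ to $\theta$ proves (b). The chain rule holds almost everywhere on this segment because the preactivations are piecewise polynomial.

For (c), let $b''$ consist of the $s$ entries of $b^l-\bar b^l$ with largest modulus. By (6), $b^l=b'+b''$ with $\|b''\|\lesssim m^{-1/3}$ and $\|b'\|_\infty\le\Gamma m^{-1/2}$, where $1\le\Gamma\lesssim1$. At any one time, therefore, only $\tilde O(m^{1/3})$ entries of $b^l$ exceed $2\Gamma m^{-1/2}$ in modulus. Let $B$ be the union of the corresponding rows of $W_l$ over $t\le T$, and let $B=\emptyset$ for $l=L$. Part (c) now follows from (a), (1) and (2). ∎

**Proof of Lemma 2.** The claim is immediate if $\rho\ge R$. Otherwise, delete the coordinates in $B$ and replace $u^*$ by $w=(1-\rho/R)u^*_{B^c}$. This changes the sum by $\tilde O(\rho A)$.

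If $\Lambda_t>0$, then $\|u_{t+1,B^c}\|\ge R-\rho\ge\|w\|$. Hence $\Lambda_t\langle u_{t+1},u_{t+1}-w\rangle\ge0$ on the remaining coordinates. There (3) gives
$$2\eta_t\langle M_t,u_{t+1}-w\rangle\le\sum_{i\notin B}h_{t,i}\big[(u_{t,i}-w_i)^2-(u_{t+1,i}-w_i)^2\big].$$
Sum over $I$, reading $h_{t-1}$ as zero at the first time. By (5) and the monotonicity of $h_t$, the total is at most
$$\sum_{t\in I}\sum_{i\notin B}(h_{t,i}-h_{t-1,i})(u_{t,i}-w_i)^2\le6NHR^2+3pHK^2A^2/N^2.$$
Take $N=\lceil(pA^2)^{1/3}\rceil$. ∎

**Proof of Lemma 3.** Put $\varphi(u,x)=(\hat f_u-\mathcal T\hat f_u)(x)\,(\hat f_u-\hat f^*)(x)$. Since $P$ is nonexpansive in $L^2(\mu)$, Definition 1 gives
$$\mu^\top\varphi(u,\cdot)\ge(1-\gamma)\|\hat f_u-\hat f^*\|_\mu^2.$$
By Lemma 1(b),
$$\mathbb E[\langle g_t,u_t-u^*\rangle\mid\mathcal H_t]=\varphi(u_t,x_t)+\tilde O(m^{-1/6}).$$

We handle the sampling by the Poisson equation [14]. The function $V(u,\cdot)=Z\varphi(u,\cdot)$ is bounded by $\tilde O(1)$, is $\tilde O(1)$-Lipschitz in $u$, and satisfies
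$$\mathbb E[\varphi(u_t,x_t)-\mu^\top\varphi(u_t,\cdot)]=\mathbb E[V(u_t,x_t)-V(u_t,x_{t+1})].$$
For the momentum, as in [15, 8], we use
$$\langle g_t-M_t,u_t-u^*\rangle=\tfrac{\beta_1}{1-\beta_1}\big[\langle M_t,u_t-u^*\rangle-\langle M_{t-1},u_t-u^*\rangle\big].$$
On the two right sides, replace $u_t$ by $u_{t+1}$ in $V(u_t,x_{t+1})$ and in $\langle M_t,u_t-u^*\rangle$. This costs $\tilde O(\|u_{t+1}-u_t\|)$. Both sides become differences of consecutive terms of sequences bounded by $\tilde O(1)$. Summation by parts bounds their weighted sums by $\tilde O(w_1)$. ∎

**Proof of Theorem 1.** The target will require the last layer to use units that respond only to a rare state. Steps large enough to move that layer make an inner layer oscillate. The oscillation biases the TD error at the common state, and the projection then shrinks the required weights. Below, $o(1)$ refers to $m\to\infty$.

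*Step 1: the problem.* Take states $1,2$ whose unit features make a small angle $\vartheta>0$. Sample them independently, with $\mu(2)=q\le1/2$. We fix $\vartheta$ and $q$ later.

For a constant $F$ independent of $\vartheta$, we have $|f|,|\hat f_u|\le F$ on $\Theta$ with probability at least $0.95-o(1)$. Given $Q\in\mathcal F$, set
$$r_t=Q(x_t)-\gamma\mu^\top Q+\xi_t,$$
where the $\xi_t$ are independent and uniform on $\{\pm(4F+1)\}$. Then $Q_\pi=Q$, $\tau=1$ and $|\Delta_t|\le C$. Moreover, $\xi_t<0$ implies $\Delta_t\ge1$.

Let $\mathbf e=\mathbf 1/\sqrt m$ and
$$S=\{i:\ \sqrt m\,\bar z_i^{L-1}(1)\le-1,\ \ 0\le\sqrt m\,\bar z_i^{L-1}(2)\le1\}.$$
Given the preceding layers, the pairs $\sqrt m(\bar z^l_i(1),\bar z^l_i(2))$ are independent Gaussians. By the law of large numbers and induction on $l$, their covariance converges to a nonsingular matrix with diagonal $2^{1-l}$. Nonsingularity persists because $\sigma(X)$ and $\sigma(Y)$ are not proportional when $(X,Y)$ is a nondegenerate Gaussian pair. So, with probability $1-o(1)$,
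$$\|\bar\psi^{L-1}(1)\|\ge c,\qquad \langle\bar\psi^L(x),\mathbf e\rangle\ge c\quad(x=1,2),\tag{8}$$
where $c$ is independent of $\vartheta$. Likewise, $\|\bar\psi^L(2)_S\|$ and the least eigenvalue of the Gram matrix of $\bar\psi^L(1),\bar\psi^L(2)$ are at least some $c_\vartheta>0$.

The proof of (7) also applies when the input is perturbed and the weights are fixed. Taking $\zeta=\vartheta^{2/3}$ gives $\|\bar\psi(1)-\bar\psi(2)\|\le C\vartheta^{1/4}$ with probability $1-o(1)$. We work on the intersection of these events and that of Lemma 1. Its probability is at least $0.9$.

The largest value at $x$ of a function in $\mathcal F$ is
$$U(x)=f(\theta_0;x)+R\sum_l\|\bar\psi^l(x)\|.$$
Let $u^\circ$ attain $U(2)$, and put $Q^\circ=\hat f_{u^\circ}$. Then $Q^\circ(1)\ge U(1)-C\vartheta^{1/4}$. The last layer of $u^\circ$ is $R\bar\psi^L(2)/\|\bar\psi^L(2)\|$, so $\|u_S^{\circ L}\|\ge\kappa$ for some $\kappa=\kappa(\vartheta)>0$. Every feasible $u$ satisfies
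$$U(2)-\hat f_u(2)\ge\frac{\|\bar\psi^L(2)\|}{2R}\|u^L-u^{\circ L}\|^2.$$
This is at least $c_1\kappa^2$ when $\|u^L_S\|\le\kappa/2$. Choose any
$$Q\in\mathcal F\quad\text{with}\quad\|Q-Q^\circ\|_\infty\le\min(\vartheta,c_1\kappa^2/3).\tag{9}$$
It suffices to prove, with $q=c/k$, that
$$\mathbb P\big(\|u^L_{T,S}\|\le\kappa/2\big)\ge1/4.\tag{10}$$
Indeed, by Lemma 1(b), state 2 then contributes at least $cq\kappa^4$ to the expected error.

Put $\nu_t=m\alpha_t$. Call a step *small* if $\nu_t<\nu_-:=C_1\log m/\sqrt m$, *large* if $\nu_t>\nu_+$, and *medium* otherwise. The constants $C_1$ and $\nu_+$ are chosen below. We condition on the schedule if it is random.

*Step 2: the TD error is biased.* Suppose that step $t-1$ is not small, and consider layer $L-1$. Since $L\ge3$, Lemma 1(a) gives $h_{t-1,i}\le C\log m/m$. Comparing the minimizer in line 4 with $u=0$ yields
$$\langle M^{L-1}_{t-1},u^{L-1}_t\rangle\le C/C_1.$$

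Given $\mathcal H_{t-j-1}$, with probability at least $4^{-j}$, all $j$ times preceding $t$ have state 1 and negative noise. On that event,
$$M^{L-1}_{t-1}=a\,\bar\psi^{L-1}(1)+O(\beta_1^j)+o(1),\qquad a\ge1-\beta_1.$$
Fix $j$ and $C_1$ large, independently of $\vartheta$. By (8), the event implies
$$\langle\bar\psi^{L-1}(1),u_t^{L-1}\rangle\le\tfrac R2\|\bar\psi^{L-1}(1)\|,$$
and hence $\hat f_{u_t}(1)\le U(1)-c$. Off the event, we still have $\hat f_{u_t}(1)\le U(1)$. We can therefore fix $\vartheta$ so small that
$$\mathbb E[f(\theta_t;1)-Q(1)\mid\mathcal H_{t-j-1}]\le-c.$$

Write $E_t=f(\theta_t)-Q$. Then $\mathbb E[\Delta_t\mid\mathcal H_t]=E_t(x_t)-\gamma\mu^\top E_t$. For all sufficiently small $q$ and large $m$, it follows that
$$\mathbb E[\langle g_t^L,\mathbf e\rangle\mid\mathcal H_{t-j-1}]=(1-\gamma)\langle\bar\psi^L(1),\mathbf e\rangle\,\mathbb E[E_t(1)\mid\mathcal H_{t-j-1}]+O(q)+o(1)\le-c_2.\tag{11}$$

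*Step 3: the bias activates the projection.* From now on, all vectors belong to layer $L$. By Lemma 1(a),
$$h_{t,i}\le C\big(\bar y_i^{L-1}(1)+\bar y_i^{L-1}(2)+m^{-1/2}\big),\qquad\text{so}\quad\|h_t\|\le C.\tag{12}$$
Put $\lambda_t=\sqrt m\,\Lambda_t$. Summing the coordinates of (3) gives
$$\lambda_t\langle u_{t+1},\mathbf e\rangle=-\nu_t\langle M_t,\mathbf e\rangle-\langle h_t,u_{t+1}-u_t\rangle.\tag{13}$$

A *block* is an interval $I$ of medium steps whose total $\mathcal A=\sum_I\nu_t$ lies in $[\mathcal A_0,\mathcal A_0+\nu_+]$, where $\mathcal A_0\ge1$ is a constant. Summation by parts, together with (5) and (12), gives
$$\sum_{t\in I}\langle h_t,u_{t+1}-u_t\rangle\le C(N+\mathcal A/N).$$
Take $N=\lceil\sqrt{\mathcal A}\rceil$ and put $X=-\sum_I\nu_t\langle M_t,\mathbf e\rangle$. Then (13) implies
$$R\sum_I\lambda_t\ge X-C\sqrt{\mathcal A}.$$

Let the block start at time $s$. By (11) and the geometric decay of the momentum weights, $\mathbb E[\langle M_t,\mathbf e\rangle\mid\mathcal H_s]\le-c_2/2$ at all but its first $C$ times. Thus $\mathbb E[X\mid\mathcal H_s]\ge c_2\mathcal A/2-C\nu_+$, while $X\le C\mathcal A$ always. If $\mathcal A_0$ is large in terms of $\nu_+$, then $X\ge c_2\mathcal A/6$ with conditional probability at least $c$. Enlarging $\mathcal A_0$ if necessary, we get
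$$\mathbb P\Big(\sum_{t\in I}\lambda_t\ge1\ \Big|\ \mathcal H_s\Big)\ge c.\tag{14}$$

Next consider a large step. The two values of $\xi_t$ give values of $\langle M_t,\mathbf e\rangle$ that differ by at least $c$, by (8) and Lemma 1(b). Hence $|\langle M_t,\mathbf e\rangle|\ge c/2$ with probability at least $1/2$. For $\nu_+$ sufficiently large, (12) and (13) give
$$\mathbb P(\lambda_t\ge c\nu_t)\ge1/2.\tag{15}$$

*Step 4: the projection shrinks the weights in $S$.* Put $Y_t=\|u_{t,S}\|$ and $\chi_t=m^{-1/2}\|(M_t/h_t)_S\|\le K$. On $S$, (12) gives $h_{t,i}\le Cm^{-1/2}$. Hence (3) implies
$$Y_{t+1}\le\frac{Y_t+\nu_t\chi_t}{1+c\lambda_t}.\tag{16}$$
By Lemma 1(a), at most $C$ units of $S$ are active at state 1, for any $\theta\in\Theta$. Expanding $M_t$ and using (2), we obtain $\mathbb E\chi_t\le C(q+m^{-1/2})\le2Cq$ for large $m$.

Let $t_0$ be the time of the last large step before $T$, and let $\mathcal G$ be the event in (15) at that time. On $\mathcal G$, (16) gives $Y_{t_0+1}\le C(1/\nu_++\chi_{t_0})$. If there is no large step, set $t_0=0$ and let $\mathcal G$ be the whole space; then $Y_{t_0+1}=0$.

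Let $Y'_t$ solve (16) with equality, starting from $Y'_{t_0+1}=0$. Then $Y_T\le Y_{t_0+1}+Y'_T$. The medium steps between $t_0$ and $T$ form at most $k$ intervals. Cut each into blocks and a remainder of total less than $\mathcal A_0$. With $C'$ depending on $\nu_+$ and $\mathcal A_0$:

- Across a block, (14) gives $\mathbb EY'_{\rm end}\le(1-c)\mathbb EY'_{\rm start}+C'q$.
- Each remainder adds at most $C'q$ to $\mathbb EY'$.
- All small steps together add at most $KT\nu_-$.

Summing the geometric series over blocks yields
$$\mathbb E[Y_T\mathbf 1_{\mathcal G}]\le C/\nu_++C'kq+KT\nu_-.$$
Choose first $\nu_+$ large, then $\mathcal A_0$, and then $q=c/k$ with $c$ small. For $T\le c\sqrt m/\log m$, the right side is at most $\kappa/8$. Markov's inequality and $\mathbb P(\mathcal G)\ge1/2$ prove (10).

*Step 5: rewards independent of $\theta_0$.* The set $\mathcal F\subset[-F,F]^2$ is convex and contains $Q^\circ$. By the Gram bound in Step 1, it also contains a disc of constant radius. Hence the set (9) contains a smaller disc of constant radius, and therefore a point of a fixed finite grid. By the pigeonhole principle, one grid point satisfies (9) on the event of Step 1 with probability at least $c$. Take this point as $Q$. ∎

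**Proof of Theorem 2.** Here $A=\sum_{t\le T}\eta_t$ is of order $\varepsilon^{-3}m^{-1/2}$. Put $w_t=\eta_t/A$, so that $1/(2T)\le w_t\le T^{-1/2}$. By (4) and Jensen's inequality,
$$\sum_tw_t\|u_{t+1}-u_t\|\le C\Big(\frac mA\sum_t\eta_t^2\Big)^{1/2}\lesssim\varepsilon.\tag{17}$$

In an outer layer, $\sqrt pA$ is of order $\varepsilon^{-3}$. Take $B$ from Lemma 1(c). By (4),
$$\|u_{t+1,B}\|\le KA\sqrt{|B|}\lesssim\varepsilon^{-3}\sqrt T\,m^{-1/3}\lesssim\varepsilon.$$
Lemma 2, with $H\lesssim p^{-1/2}$ and $\rho\lesssim\varepsilon$, gives
$$\sum_tw_t\langle M_t,u_{t+1}-u^*\rangle\lesssim(\sqrt pA)^{-1/3}+\varepsilon\lesssim\varepsilon.$$

In an inner layer, take $B=\emptyset$, $\rho=0$ and $H\lesssim m^{-5/6}$. The same sum is then
$$\lesssim m^{-5/6}(m^2A^2)^{1/3}/A\lesssim\varepsilon.$$
Use (17) to replace $u_{t+1}$ by $u_t$. Lemma 3, Lemma 1(b) and $w_t\ge1/(2T)$ finish the proof. ∎

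**Proof of Theorem 3.** The three values of $\eta_t$ are $\varepsilon^2m^{-1/2}$, $m^{-3/4}$ and $\varepsilon^2m^{-1}$. By (4), an outer layer moves by at most $C\varepsilon$ at every step, and an inner layer does so at every base step. Hence $\mathbb E\|u_{t+1}-u_t\|\le C\varepsilon$. By Lemma 3 with $w_t=1/T$ and Lemma 1(b), it suffices to prove in each layer that
$$\mathbb E\sum_{t\le T}\langle M_t,u_t-u^*\rangle\lesssim\varepsilon T.\tag{18}$$
Take $B$ from Lemma 1(c). The condition on $m$ gives $T^{3/2}m^{-1/12}\le C\varepsilon$.

*Outer layers.* By (4), $\|u_{t+1,B}\|\lesssim T^{3/2}m^{-1/3}\lesssim\varepsilon$. Thus, on every run, Lemma 2 gives
$$\sum_t\eta_t\langle M_t,u_t-u^*\rangle\lesssim m^{-1/2}\big(1+(mA^2)^{1/3}\big)+\varepsilon A,\qquad A=\sum_t\eta_t.$$
The mean $\mathbb EA=T\,\mathbb E\eta_1$ is of order $\varepsilon^{-3}m^{-1/2}$. By Jensen's inequality, the right side has expectation $\tilde O(\varepsilon T\,\mathbb E\eta_1)$. Since $\eta_t$ is independent of $(M_t,u_t)$, dividing by $\mathbb E\eta_1$ proves (18).

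*Inner layers.* A spike may place substantial weight on $B$. We show that the intermediate steps remove it.

Call $t$ a *reset* if its step is intermediate and $\|M_t\|\ge\varepsilon$. At a reset, compare the minimizer in line 4 with $v=-RM_t/\|M_t\|$. This gives
$$\|u_{t+1}-v\|^2\le\frac{2R}{\|M_t\|}\langle M_t,u_{t+1}-v\rangle\le\frac{4R^3\max_ih_{t,i}}{\varepsilon\eta_t}\lesssim\frac{m^{-1/12}}\varepsilon\le\varepsilon^2.$$
Also $\|v_B\|\lesssim\sqrt Tm^{-1/3}/\varepsilon\lesssim\varepsilon$. Hence $\|u_{t+1,B}\|\lesssim\varepsilon$ after a reset. By (4), all steps other than spikes together increase $\|u_B\|$ by at most
$$KTm^{-3/4}\sqrt{|B|}\lesssim T^{3/2}m^{-1/12}\lesssim\varepsilon.$$

Call $t$ *unsettled* if some earlier spike has not been followed by a reset before time $t$, and *settled* otherwise. At settled times with a base step, we have shown that $\|u_{t+1,B}\|\lesssim\varepsilon$. On an interval of $N$ such times, Lemma 2 and (4) give
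$$\sum_t\langle M_t,u_t-u^*\rangle\lesssim\varepsilon^{-2}\big(1+(\varepsilon^2N)^{2/3}\big)+\varepsilon N\lesssim\varepsilon^{-4}+\varepsilon N.$$
Each maximal interval ends at $T$ or just before a step that is not a base step. The expected number of these intervals is at most $1+2\varepsilon^5T\le3\varepsilon^5T$. They therefore contribute $\tilde O(\varepsilon T)$ to (18).

Every remaining term is $\tilde O(1)$. Steps other than base steps have expected number at most $2\varepsilon^5T$. Times with $\|M_t\|<\varepsilon$ contribute at most $2R\varepsilon$ each.

It remains to count the unsettled times with $\|M_t\|\ge\varepsilon$. Let their number be $J$. Whether $t$ is such a time is independent of $\eta_t$, so each is a reset with conditional probability $\varepsilon^5$. Each reset at an unsettled time can be charged to a distinct earlier spike. Thus $\varepsilon^5\,\mathbb EJ\le\varepsilon^6T$, that is, $\mathbb EJ\le\varepsilon T$. This proves (18). ∎

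To reach a fixed accuracy $\delta$, take $\varepsilon=\delta/(C\ell^C)$ in Theorems 2 and 3. For small $\delta$, the worst-case iteration count is then $\tilde\Theta(\sqrt m)$ over monotone schedules and $\tilde O(1)$ over all schedules. Theorem 1 also shows that a polylogarithmic count requires $\Omega(1/\delta)$ monotone pieces. For a monotone schedule, any high-probability bound of the form $C(m)/\sqrt T+o(1)$, with $o(1)$ vanishing as $m\to\infty$, must have $C(m)\ge c\,m^{1/4}/\sqrt{\log m}$.

The hypothesis $L\ge3$ in Theorem 1 is necessary. If $L=2$, the outer-layer argument of Theorem 2 applies with $\alpha_t=\varepsilon^{-1/2}/(m\sqrt t)$ and $T=\lceil\varepsilon^{-5}\rceil$. Random rewards are not essential: treating the sign of $\xi_t$ as an action ignored by $\phi$ gives deterministic rewards, the same iterates and the same $\hat f^*$.

## 5. Conclusion

On networks with two or more hidden layers, NTD-AMSGrad with a decaying step size has worst-case iteration complexity $\tilde\Theta(\sqrt m)$ at small fixed accuracy. Rare spikes in the global step size reduce this to a polylogarithm, with no other change to the algorithm.

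The results are sharp in the width only. The powers of $\varepsilon$, including the width requirement, are not optimized, and our upper bounds do not give a $T^{-1/2}$ rate. The lower bound keeps $\beta_1$ and $\beta_2$ fixed and uses a target near the boundary of $\mathcal F$.
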